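\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{coro}{Corollary}
\newcommand{\sM}{\mathsf{M}}
\newcommand{\sW}{\mathsf{W}}
\newcommand{\sS}{\mathsf{S}}
\newcommand{\sX}{\mathsf{X}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\bs}{\bar{\beta}^*}
\newcommand{\bg}{\bar{\gamma}}
\allowdisplaybreaks

\begin{document}

\title{Multilevel Diversity Coding with Secure Storage and Regeneration: Separate Coding Can Miss the MBR Point}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Multilevel diversity coding with exact repair is studied against an eavesdropper that reads the contents of $\ell_1$ nodes and the repair data of $\ell_2$ further nodes. Separate coding of the messages was known to achieve the minimum-bandwidth-regeneration (MBR) point when $\ell_1\leq\ell_2$. Whether it does so is decided here in all remaining cases. It does whenever $\ell_2\geq1$. When $\ell_2=0$ and $\ell_1\geq1$, it fails precisely when the message of recovery level $\ell_1+1$ and some other message both have positive rates. For $\ell_2=0$, the MBR point is determined when $\ell_1=1$, when $\ell_1\geq d-2$ (where $d$ is the number of helpers), and on an explicit range of message rates for all other parameters. Outside this range, upper and lower bounds are given. The new codes carry one message in the redundancy of the product-matrix codes that store the others.
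\end{abstract}

\section{Introduction}\label{sec:intro}

A distributed storage system has to tolerate missing nodes and to replace failed ones. Multilevel diversity coding \cite{RYH,YZ} addresses the first task for files of unequal importance, and regenerating codes \cite{Dimakis} address the second. In the $(n,k,d)$ exact-repair problem, each of $n$ nodes stores $\alpha$ units of data, any $k$ nodes determine the file, and any node can be rebuilt from $\beta$ units sent by each of any $d$ others. The two ends of the tradeoff between $\alpha$ and $\beta$ are the {\em minimum-storage-regeneration (MSR)} and {\em minimum-bandwidth-regeneration (MBR)} points. Product-matrix codes \cite{RSK} achieve the latter. Cascade codes \cite{Cascade} and moulin codes \cite{Moulin} cover the range in between, and their tradeoff was recently shown to be optimal for $k=d$ \cite{Tian26} and, among linear codes, for all parameters \cite{Linear26}.

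Tian and Liu \cite{TL} combined the two tasks by storing several messages, with $\sM_j$ recoverable from any $j$ nodes. The obvious scheme is {\em separate coding}, which gives each message its own regenerating code. They showed that mixing the messages can do better in the interior of the tradeoff. Shao, Liu and Tian \cite{SLT} then proved that it cannot do better at the MBR point.

Secrecy for regenerating codes has been studied against two kinds of compromised nodes \cite{Pawar,SRK,Tandon}. A {\em type I} node reveals its content, while a {\em type II} node reveals all data that can be downloaded to repair it. Shao, Liu, Tian and Shen \cite{Source} introduced {\em multilevel diversity coding with secure regeneration (MDC-SR)} and proved that separate coding achieves the MBR point when every compromised node is of type II. In \cite{Sequel} they extended this to $\ell_1$ nodes of type I and $\ell_2$ nodes of type II, provided that $\ell_1\leq\ell_2$.

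Separate coding therefore achieves the MBR point both without an eavesdropper and against the strong, type II eavesdropper. In this paper we ask whether it does so against the eavesdropper in between, which only reads stored data. The answer is no. With $\ell:=\ell_1+\ell_2\geq1$, we show that separate coding misses the MBR point {\em if and only if} $\ell_2=0$ and both $\sM_{\ell+1}$ and some other message have positive rates. In particular, the hypothesis $\ell_1\leq\ell_2$ of \cite{Sequel} can be replaced by $\ell_2\geq1$. For $\ell_2=0$ we bound the storage at the MBR point from both sides. The bounds meet for all message rates when $\ell=1$ or $\ell\geq d-2$, and for a range of rates otherwise.

The converse proofs examine the equality case of the bandwidth bound. Equality forces any $\ell+1$ nodes to determine all of their own repair data, and this leads to a recursion for the joint entropy of the data sent by one helper. The constructions rest on a {\em carrier lemma}, which provides MSR codes that contain many product-matrix MBR codes as subcodes. These subcodes can be enlarged to hold the other messages at no cost in storage or bandwidth. The underlying idea, that the two copies of a replicated symbol can be made to differ by a useful amount, comes from the four-node code of \cite{TL}.

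Section~\ref{sec:problem} states the problem and Section~\ref{sec:main} the results. Section~\ref{sec:proof} contains the proofs, except for that of the carrier lemma, which is in the Appendix. Section~\ref{sec:con} describes what remains open.

{\em Notation.} Random variables are in sans-serif type. We write $[t:t']:=\{t,\ldots,t'\}$, which is empty if $t>t'$, and $(x)^+:=\max\{x,0\}$. A set used as a subscript denotes the corresponding collection of variables.

\section{The MDC-SR Problem with Two Types of Compromised Nodes}\label{sec:problem}

Fix nonnegative integers $\ell_1,\ell_2$ and integers $d,n$ such that
\[
1\leq\ell:=\ell_1+\ell_2<d<n,\qquad\text{and let}\qquad r:=d-\ell .
\]
The messages $\sM_{\ell+1},\ldots,\sM_d$ and a key $\mathsf{K}$ are independent and uniform on finite sets, and $B_j:=H(\sM_j)$. The size of the key is unrestricted. Node $i\in[1:n]$ stores a function $\sW_i$ of the messages and the key. When node $i$ is repaired by a set $\mathcal{B}\not\ni i$ of $d$ helpers, helper $j$ sends a function $\sS^{\mathcal{B}}_{j\to i}$ of $\sW_j$. The alphabets of the stored data and of the repair data have logarithmic sizes $\alpha$ and $\beta$. Let $\sS_{\to i}$ collect the $\sS^{\mathcal{B}}_{j\to i}$ over all $\mathcal{B}$ and $j$. A code must meet three requirements:
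\begin{itemize}
\item {\em message recovery:} $\sM_j$ is a function of $\sW_{\cA}$ whenever $|\cA|=j\in[\ell+1:d]$;
\item {\em node regeneration:} $\sW_i$ is a function of $(\sS^{\mathcal{B}}_{j\to i}:j\in\mathcal{B})$ for every $i$ and $\mathcal{B}$;
\item {\em secrecy:} for all disjoint $\cE_1,\cE_2\subseteq[1:n]$ of sizes $\ell_1,\ell_2$,
\begin{equation}\label{eq:secrecy}
I(\sM_{[\ell+1:d]};\sW_{\cE_1},\sS_{\to\cE_2})=0 .
\end{equation}
\end{itemize}

Dividing $B_j$, $\alpha$ and $\beta$ by $\sum_jB_j$ gives the normalized quantities $\bar{B}_j$, $\bar{\alpha}$ and $\bar{\beta}$. Take the closure of the set of tuples $(\bar{B}_{\ell+1},\ldots,\bar{B}_d,\bar{\alpha},\bar{\beta})$ obtained from codes. Its section at given message rates is the {\em tradeoff region}. The {\em MBR point} is found by minimizing first $\bar{\beta}$ and then $\bar{\alpha}$ over this region. If $\mathcal{R}_j$ is the tradeoff region for $\bar{B}_j=1$, then separate coding achieves
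\begin{equation}\label{eq:separate}
\Big\{\sum_{j=\ell+1}^d\bar{B}_j\,(\bar{\alpha}_j,\bar{\beta}_j):(\bar{\alpha}_j,\bar{\beta}_j)\in\mathcal{R}_j\Big\}.
\end{equation}

As in \cite{Source}, let $T_{d,k,\ell}:=\sum_{t=\ell+1}^k(d+1-t)$. Shah, Rashmi and Kumar \cite{SRK} constructed a code, called the {\em SRK code of level $k$} below, with $(\alpha,\beta,B_k)=(d,1,T_{d,k,\ell})$. It is secure against both types of compromised nodes. Define
\begin{equation}\label{eq:defs}
\bs:=\sum_{j=\ell+1}^dT_{d,j,\ell}^{-1}\bar{B}_j
\qquad\text{and}\qquad
\bg:=\sum_{j=\ell+2}^dT_{d,j,\ell}^{-1}\bar{B}_j=\bs-\frac{\bar{B}_{\ell+1}}{r}.
\end{equation}
Separate SRK codes achieve $(d\bs,\bs)$, and this is the MBR point when $\ell_1\leq\ell_2$ \cite{Source,Sequel}.

\section{Main Results}\label{sec:main}

The results below hold for every $n>d$, and the converse parts apply to linear and nonlinear codes alike. The first says that one type II node is enough for the conclusion of \cite{Source}.

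\begin{thm}\label{thm:one}
If $\ell_2\geq1$, then for every $\ell_1$ and all message rates the MBR point is $(d\bs,\bs)$, and separate coding achieves it.
\end{thm}

To describe the case $\ell_2=0$, define
\[
\Phi(x):=r\bs+\ell\,\frac{(\bg-x\bs)^+}{1-x},\qquad 0\leq x<1,
\]
together with the constants
\[
\rho:=\Big(1-\frac1r\Big)^{\ell},\qquad
\theta:=\begin{cases}
\rho, & r\leq2,\\[2pt]
\max\big\{1-\frac{\ell}{r},\,\big(1-\frac1r\big)^{d-1}\big\}, & r\geq3.
\end{cases}
\]

\begin{thm}\label{thm:two}
If $\ell_2=0$, then the MBR point is $(\bar{\alpha}^*,\bs)$, where
\begin{equation}\label{eq:main}
\Phi(\rho)\leq\bar{\alpha}^*\leq\Phi(\theta).
\end{equation}
The least storage that separate coding can achieve at bandwidth $\bs$ is $\Phi(0)=r\bs+\ell\bg$.
\end{thm}

Note that
\begin{equation}\label{eq:gain}
\Phi(0)-\Phi(x)=\ell\min\Big\{\bg,\ \frac{x(\bs-\bg)}{1-x}\Big\}.
\end{equation}
This vanishes for every $x$ if $\bar{B}_{\ell+1}\in\{0,1\}$. Otherwise $0<\bg<\bs$, which requires $r\geq2$. Then $\theta>0$, and \eqref{eq:gain} is positive at $x=\theta$. We thus have a complete criterion.

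\begin{coro}\label{coro:criterion}
For $\ell\geq1$, separate coding fails to achieve the MBR point if and only if $\ell_2=0$ and $0<\bar{B}_{\ell+1}<1$.
\end{coro}

The next corollary lists the cases in which the two sides of \eqref{eq:main} agree. They include every problem with $d\leq4$ and every single-message problem.

\begin{coro}\label{coro:exact}
Let $\ell_2=0$.
\begin{itemize}
\item[1)] If $\ell=1$, then $\bar{\alpha}^*=\max\{(d-1)\bs,\ d\bs-\bar{B}_2\}$.
\item[2)] If $\ell=d-2$, then $\bar{\alpha}^*=\Phi(2^{-\ell})$.
\item[3)] If $\bg\leq\theta\bs$, as is always the case when $\ell=d-1$, then $\bar{\alpha}^*=(d-\ell)\bs$.
\item[4)] If $\bar{B}_{\ell+1}=0$, then $\bar{\alpha}^*=d\bs$.
\end{itemize}
\end{coro}

The smallest instance of the gain has $d=3$ and $(\ell_1,\ell_2)=(1,0)$. The code is a secure, polynomial version of the one in \cite{TL}. Let $x_1,\ldots,x_n$ be distinct field elements, let $\sM_2=(m_1,m_2)$, and let $\kappa$ be a key symbol. Let $Q(x,y)=\sum_{a,b=0}^2q_{ab}x^ay^b$ be symmetric, with $q_{00},q_{01},q_{02}$ further key symbols and $\sM_3=(q_{11},q_{12},q_{22})$. Node $i$ stores the symbol and the polynomial
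\[
\kappa+m_1x_i+m_2x_i^2\qquad\text{and}\qquad Q(x_i,y)+m_2x_i .
\]
The keys mask the content of any one node. Two nodes obtain $m_2$ from the symmetry of $Q$, and then $m_1$. Three nodes also obtain $Q$. To repair node $i$, each helper sends its symbol and the value of its polynomial at $y=x_i$. Hence $(\alpha,\beta)=(4,2)$ with $(B_2,B_3)=(2,3)$. By Theorem~\ref{thm:two} this is the MBR point, and separate coding needs $\alpha=5$ at the same bandwidth.

We close with two remarks on the case $\ell_2=0$. First, \eqref{eq:gain} is at most $\ell x\bs$, so $\Phi(0)/\bar{\alpha}^*\leq1+\ell\rho/r<1+1/e$. This ratio equals $5/4$ whenever $d=3\ell$ and $\bg=\bs/2$, so the gain persists in large systems. Second, for $d\geq2\ell$ we have $\Phi(\theta)-\Phi(\rho)\leq r\bs(\rho-1+\ell/r)$. The two sides of \eqref{eq:main} then differ by a factor of at most $1+\ell(\ell-1)/(2r^2)$.

\section{Proof of the Main Results}\label{sec:proof}

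The converse proofs use the following conventions.
\begin{itemize}
\item[1)] {\em Number of nodes and symmetry.} Any $d+1$ nodes of a code form a code, so we take $n=d+1$ and omit the superscript $\mathcal{B}$. Concatenating independent copies of a code under all permutations of the nodes makes the joint entropies invariant under these permutations \cite{Tian14,Source}. We assume this symmetry.
\item[2)] {\em Passing to the limit.} Fix a point $(\bar{\alpha},\bar{\beta})$ of the tradeoff region and a sequence of symmetric codes approaching it. The normalized joint entropies of the messages, stored data and repair data are bounded, so they converge along a subsequence. In Sections~\ref{sec:lemmas} and~\ref{sec:converse}, $H$ and $I$ denote the limits, and ``is a function of'' means that the limiting conditional entropy is zero. Symmetry, the three requirements and all Shannon inequalities carry over. Moreover, $H(\sM_j)=\bar{B}_j$, $H(\sW_i)\leq\bar{\alpha}$ and $H(\sS_{j\to i})\leq\bar{\beta}$.
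\item[3)] {\em Key quantities.} Let $\sM^{(k)}:=\sM_{[\ell+1:k]}$, so that $\sM^{(\ell)}$ is empty. Define
\begin{align*}
b_k(t)&:=\frac{H(\sS_{\to t}|\sW_{[1:t-1]},\sM^{(k)})}{d+1-t}, && k\in[\ell:d],\ t\in[1:d],\\
\sigma_m&:=H(\sS_{n\to[1:m]}), && m\in[0:\ell].
\end{align*}
\end{itemize}

\subsection{Technical Lemmas}\label{sec:lemmas}

The first lemma is a one-step form of the exchange lemma of \cite{SLT,Source}.

\begin{lemma}\label{lem:mono}
Let either $\sX_i=\sW_i$ for all $i$, or $\sX_i=\sS_{\to i}$ for all $i$. For each $k$, the quantity $H(\sS_{\to t}|\sX_{[1:t-1]},\sM^{(k)})/(d+1-t)$ is nonincreasing in $t\in[1:d]$. In particular, $\bar{\beta}\geq b_k(1)\geq\cdots\geq b_k(d)\geq0$.
\end{lemma}

\begin{IEEEproof}
Fix $t<d$, and put $\mathsf{Y}:=(\sX_{[1:t-1]},\sM^{(k)})$ and $h:=H(\sS_{\to t}|\mathsf{Y})$. The data sent to node $t$ by the first $t-1$ nodes is a function of $\mathsf{Y}$. By symmetry among the other helpers, $h\leq(d+1-t)H(\sS_{t+1\to t}|\mathsf{Y})$. Swapping nodes $t$ and $t+1$ now gives
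\[
H(\sS_{\to t+1}|\mathsf{Y},\sX_t)=H(\sS_{\to t}|\mathsf{Y},\sX_{t+1})\leq h-H(\sS_{t+1\to t}|\mathsf{Y})\leq\frac{d-t}{d+1-t}\,h,
\]
where the first inequality holds because $\sS_{t+1\to t}$ is a function of $\sX_{t+1}$.
\end{IEEEproof}

\begin{lemma}\label{lem:sigma}
For any $m\in[0:\ell-1]$,
\begin{equation}\label{eq:step}
H(\sW_{\ell+1}|\sW_{[1:\ell]},\sS_{\to[1:m]})\leq r(\sigma_{m+1}-\sigma_m).
\end{equation}
Furthermore,
\begin{equation}\label{eq:store}
H(\sW_1)\geq\sigma_\ell+H(\sW_{\ell+1}|\sS_{\to[1:\ell]}).
\end{equation}
\end{lemma}

\begin{IEEEproof}
Given $\sW_{[1:\ell]}$, node $\ell+1$ is determined by the data from its $r$ remaining helpers. The left side of \eqref{eq:step} is therefore at most $\sum_{j=\ell+2}^nH(\sS_{j\to\ell+1}|\sS_{j\to[1:m]})$, and each term equals $\sigma_{m+1}-\sigma_m$ by symmetry. For \eqref{eq:store}, note that $\sS_{\ell+1\to[1:\ell]}$ is a function of $\sW_{\ell+1}$ and also of $\sS_{\to[1:\ell]}$. Hence $I(\sW_{\ell+1};\sS_{\to[1:\ell]})\geq\sigma_\ell$.
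\end{IEEEproof}

\subsection{The Converse Proofs}\label{sec:converse}

The three propositions of this subsection use secrecy only through $I(\sM^{(d)};\sW_{[1:\ell]})=0$, which follows from \eqref{eq:secrecy} for every $(\ell_1,\ell_2)$.

\begin{prop}\label{prop:tight}
We have $\bar{\beta}\geq\bs$. If $\bar{\beta}=\bs$, then
\begin{align}
H(\sS_{\to t}|\sW_{[1:t-1]})&=(d+1-t)\bs,\qquad t\in[1:\ell+1],\label{eq:full}\\
H(\sS_{\to\ell+1}|\sW_{[1:\ell]},\sM^{(d)})&=0,\label{eq:nokey}\\
H(\sW_{\ell+1}|\sW_{[1:\ell]})&=r\bs,\label{eq:kept}\\
H(\sW_{\ell+1}|\sS_{\to[1:\ell]})&\geq r\bg.\label{eq:upper}
\end{align}
\end{prop}

\begin{IEEEproof}
For $k\in[\ell+1:d]$, we have
\begin{align}
\bar{B}_k&\stackrel{(a)}{=}\sum_{t=\ell+1}^kI(\sM_k;\sW_t|\sW_{[1:t-1]},\sM^{(k-1)})\nonumber\\
&\stackrel{(b)}{\leq}\sum_{t=\ell+1}^kI(\sM_k;\sS_{\to t}|\sW_{[1:t-1]},\sM^{(k-1)})
=\sum_{t=\ell+1}^k(d+1-t)\big(b_{k-1}(t)-b_k(t)\big),\label{eq:Bk}
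\end{align}
where $(a)$ combines message recovery, independence of the messages, the chain rule and secrecy, and $(b)$ holds term by term by node regeneration. Let
\[
\pi_k(f):=T_{d,k,\ell}^{-1}\sum_{t=\ell+1}^k(d+1-t)f(t)
\]
be the corresponding weighted average. Dividing \eqref{eq:Bk} by $T_{d,k,\ell}$ and summing over $k$ gives
\begin{equation}\label{eq:tele}
\bs\leq b_\ell(\ell+1)-\sum_{k=\ell+1}^{d-1}\big(\pi_k(b_k)-\pi_{k+1}(b_k)\big)-\pi_d(b_d).
\end{equation}
By Lemma~\ref{lem:mono}, every subtracted term is nonnegative and $b_\ell(\ell+1)\leq\bar{\beta}$. Hence $\bar{\beta}\geq\bs$.

Now suppose that $\bar{\beta}=\bs$. Then $b_\ell(\ell+1)=\bs$, every subtracted term in \eqref{eq:tele} is zero, and $(b)$ is an equality term by term. The first of these facts and Lemma~\ref{lem:mono} give \eqref{eq:full}, while $\pi_d(b_d)=0$ gives \eqref{eq:nokey}. Summing the $t=\ell+1$ terms of $(b)$ over $k$ yields
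\[
I(\sM^{(d)};\sW_{\ell+1}|\sW_{[1:\ell]})=I(\sM^{(d)};\sS_{\to\ell+1}|\sW_{[1:\ell]})=r\bs .
\]
Since $H(\sW_{\ell+1}|\sW_{[1:\ell]})\leq r\bs$ by \eqref{eq:full}, this proves \eqref{eq:kept}. Comparing \eqref{eq:kept} with \eqref{eq:full} and using symmetry, we obtain
\begin{equation}\label{eq:closed}
H(\sS_{\to[1:\ell+1]}|\sW_{[1:\ell+1]})=0 .
\end{equation}

If $r=1$, then $\bg=0$ and \eqref{eq:upper} is trivial. Let $r\geq2$. Equality in \eqref{eq:Bk} for $k=\ell+1$ gives $b_{\ell+1}(\ell+1)=\bs-\bar{B}_{\ell+1}/r=\bg$. As $\pi_{\ell+1}(b_{\ell+1})=\pi_{\ell+2}(b_{\ell+1})$, we also have $b_{\ell+1}(\ell+2)=\bg$. Therefore
\[
\bg\leq\frac{H(\sS_{\to\ell+2}|\sW_{[1:\ell+1]})}{r-1}
\stackrel{(c)}{=}\frac{H(\sS_{\to\ell+2}|\sS_{\to[1:\ell+1]})}{r-1}
\stackrel{(d)}{\leq}\frac{H(\sS_{\to\ell+1}|\sS_{\to[1:\ell]})}{r}
\stackrel{(e)}{=}\frac{H(\sW_{\ell+1}|\sS_{\to[1:\ell]})}{r},
\]
where $(c)$ and $(e)$ follow from \eqref{eq:closed}, and $(d)$ from Lemma~\ref{lem:mono}.
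\end{IEEEproof}

This already suffices for the first theorem.

\begin{IEEEproof}[Proof of Theorem~\ref{thm:one}]
Separate SRK codes achieve $(d\bs,\bs)$. By Proposition~\ref{prop:tight}, it remains to show that $\bar{\beta}=\bs$ implies $\bar{\alpha}\geq d\bs$. Let the compromised nodes be $[1:\ell]$, with node $1$ of type II. Then
\[
H(\sS_{\ell+1\to1}|\sW_{[1:\ell]})\stackrel{(a)}{=}H(\sS_{\ell+1\to1}|\sW_{[1:\ell]},\sM^{(d)})\leq H(\sW_{\ell+1}|\sW_{[1:\ell]},\sM^{(d)})\stackrel{(b)}{=}0,
\]
where $(a)$ follows from \eqref{eq:secrecy} and $(b)$ from \eqref{eq:nokey}. By symmetry, all of $\sS_{\to[1:\ell]}$ is a function of $\sW_{[1:\ell]}$. In view of \eqref{eq:kept}, the conditional entropies in \eqref{eq:step} and \eqref{eq:store} then all equal $r\bs$. Thus $\sigma_\ell\geq\ell\bs$ and $\bar{\alpha}\geq\ell\bs+r\bs=d\bs$.
\end{IEEEproof}

The proof used only that the code remains secure when a {\em single} repair link into a compromised node is exposed. We now turn to the case where no link is exposed. For the rest of this subsection, assume $\bar{\beta}=\bs$ and define $g$ by
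\begin{equation}\label{eq:g}
H(\sW_1)=r\bs+\ell g .
\end{equation}
By \eqref{eq:kept}, $g\geq0$. The next two propositions extend facts known for MSR codes, which correspond to $g=0$. For such codes, \eqref{eq:local} below appears in \cite{HPX}, and the factor $(1-1/r)^\ell$ appears in the secrecy bound of \cite{Goparaju} for the linear case.

\begin{prop}\label{prop:markov}
Let $\bar{\beta}=\bs$. For any node $i$ and any set $\cA\not\ni i$ of at most $\ell$ nodes,
\begin{equation}\label{eq:markov}
H(\sW_i|\sW_{\cA})=H(\sW_i|\sS_{\cA\to i})\geq r\bs+(\ell-|\cA|)g .
\end{equation}
If $|\cA|=\ell$, then in addition
\begin{equation}\label{eq:local}
H(\sS_{\to i}|\sW_i,\sS_{\cA\to i})=0 .
\end{equation}
\end{prop}

\begin{IEEEproof}
By \eqref{eq:full} and symmetry,
\[
(d-|\cA|)\bs=H(\sS_{\to i}|\sW_{\cA})\leq H(\sS_{\to i}|\sS_{\cA\to i})\leq(d-|\cA|)\bs .
\]
Hence $I(\sS_{\to i};\sW_{\cA}|\sS_{\cA\to i})=0$. Since $\sW_i$ is a function of $\sS_{\to i}$, the equality in \eqref{eq:markov} follows. For $|\cA|=\ell$, both $H(\sS_{\to i}|\sS_{\cA\to i})$ and, by \eqref{eq:kept}, $H(\sW_i|\sS_{\cA\to i})$ equal $r\bs$. This gives \eqref{eq:local}.

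Since $H(\sS_{\to i})=d\bs$, we have $H(\sS_{\cA\to i})=|\cA|\bs$, and so
\[
H(\sW_i|\sS_{\cA\to i})=H(\sW_i,\sS_{\cA\to i})-|\cA|\bs .
\]
By symmetry and submodularity, the right side is a concave function of $|\cA|$. It equals $r\bs+\ell g$ at $|\cA|=0$ and $r\bs$ at $|\cA|=\ell$. This proves the inequality in \eqref{eq:markov}.
\end{IEEEproof}

\begin{prop}\label{prop:rec}
Let $\bar{\beta}=\bs$. For any $m\in[0:\ell-1]$,
\begin{equation}\label{eq:rec}
r\bs+mg\leq\sigma_m+r(\sigma_{m+1}-\sigma_m).
\end{equation}
Consequently,
\begin{equation}\label{eq:solved}
H(\sW_1)-\sigma_\ell\leq r\big(\rho\bs+(1-\rho)g\big).
\end{equation}
\end{prop}

\begin{IEEEproof}
Put $\mathsf{Y}:=\sS_{\ell+1\to[1:m]}$, so that $H(\mathsf{Y})=\sigma_m$. Expanding $H(\sW_{[1:\ell+1]}|\sW_{[m+1:\ell]})$ in two ways gives
\begin{align}
&H(\sW_{\ell+1}|\sW_{[m+1:\ell]})+H(\sW_{[1:m]}|\sW_{[m+1:\ell+1]})\nonumber\\
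&\qquad\leq\sigma_m+H(\sW_{[1:m]}|\sW_{[m+1:\ell]},\mathsf{Y})+H(\sW_{\ell+1}|\sW_{[1:\ell]},\mathsf{Y}).\label{eq:twoways}
\end{align}
The first term on the left is at least $r\bs+mg$ by \eqref{eq:markov}.

For $i\in[1:m]$, let $\cA_i:=[1:i-1]\cup[m+1:\ell+1]$, a set of at most $\ell$ nodes. Then
\[
H(\sW_{[1:m]}|\sW_{[m+1:\ell]},\mathsf{Y})
\stackrel{(a)}{\leq}\sum_{i=1}^mH(\sW_i|\sS_{\cA_i\to i})
\stackrel{(b)}{=}\sum_{i=1}^mH(\sW_i|\sW_{\cA_i})
=H(\sW_{[1:m]}|\sW_{[m+1:\ell+1]}),
\]
where $(a)$ holds because $\sS_{\cA_i\to i}$ is a function of $(\sW_{[1:i-1]},\sW_{[m+1:\ell]},\mathsf{Y})$, and $(b)$ follows from \eqref{eq:markov}. The second terms on the two sides of \eqref{eq:twoways} may therefore be dropped.

By \eqref{eq:local} with $\cA=[1:\ell+1]\setminus\{i\}$, each $\sS_{\to i}$ with $i\in[1:m]$ is a function of $(\sW_{[1:\ell]},\mathsf{Y})$. Hence the last term of \eqref{eq:twoways} is at most $r(\sigma_{m+1}-\sigma_m)$ by \eqref{eq:step}. This proves \eqref{eq:rec}.

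Now let $\Delta_m:=r(\bs-g)+mg-\sigma_m$. Then \eqref{eq:rec} is equivalent to $\Delta_{m+1}\leq(1-1/r)\Delta_m$. Thus $\Delta_\ell\leq\rho r(\bs-g)$, which is \eqref{eq:solved}.
\end{IEEEproof}

We can now prove the lower bound in \eqref{eq:main}. Combining \eqref{eq:upper}, \eqref{eq:store} and \eqref{eq:solved} gives
\[
r\bg\leq H(\sW_{\ell+1}|\sS_{\to[1:\ell]})\leq H(\sW_1)-\sigma_\ell\leq r\big(\rho\bs+(1-\rho)g\big).
\]
Since $g\geq0$, it follows that $g\geq(\bg-\rho\bs)^+/(1-\rho)$. By \eqref{eq:g}, every point of the tradeoff region with $\bar{\beta}=\bs$ satisfies
\begin{equation}\label{eq:lower}
\bar{\alpha}\geq\Phi(\rho).
\end{equation}

\subsection{The Code Constructions}

Let $\F$ be a finite field with distinct elements $x_1,\ldots,x_n$. For $k\in[1:d]$, let $\cQ_k$ be the space of symmetric polynomials $Q(x,y)=\sum_{a,b=0}^{d-1}q_{ab}x^ay^b$ with $q_{ab}=0$ whenever $\min\{a,b\}\geq k$. Its dimension is $T_{d,k,0}$. The following lemma records the basic property of the product-matrix MBR code \cite{RSK}.

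\begin{lemma}\label{lem:pm}
For any set $\cA$ of $k\in[1:d]$ nodes, the map $Q\mapsto(Q(x_i,y):i\in\cA)$ is injective on $\cQ_k$, and it has the same image on $\cQ_k$ as on $\cQ_d$.
\end{lemma}

\begin{IEEEproof}
Let $p(x):=\prod_{i\in\cA}(x-x_i)$. The kernel in $\cQ_d$ consists of the products $p(x)p(y)Q'(x,y)$ with $Q'$ symmetric and of degree less than $d-k$ in each variable. Its dimension is $\binom{d-k+1}{2}=\dim\cQ_d-\dim\cQ_k$. The lexicographically leading monomial of a nonzero such product has both exponents at least $k$. So the kernel meets $\cQ_k$ trivially and is a complement of it.
\end{IEEEproof}

In the SRK code of level $k$, the polynomial $Q$ is the sum of a uniform key from $\cQ_\ell$ and a message from a fixed complement of $\cQ_\ell$ in $\cQ_k$. Node $i$ stores $Q(x_i,y)$. We shall let several such polynomials carry an additional vector $v$.

A {\em $(\beta,\gamma)$ carrier code} encodes polynomials $Q_1,\ldots,Q_\gamma\in\cQ_d$ and a vector $v\in\F^N$, where
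\[
N:=(\ell+1)r\beta-T_{d,\ell+1,0}\,\gamma,
\]
so that the following properties hold for all inputs.
\begin{itemize}
\item[P1)] Node $i$ stores $L_i(v)+J(Q_1(x_i,y),\ldots,Q_\gamma(x_i,y))\in\F^{r\beta}$, where $L_i$ and $J$ are linear and $J$ is injective.
\item[P2)] Any node can be repaired exactly from $\beta$ symbols sent by each of any $d$ other nodes.
\item[P3)] The contents of any $\ell+1$ nodes determine $v$.
\end{itemize}
Injectivity of $J$ gives $d\gamma\leq r\beta$, and hence $\gamma<\beta$.

\begin{lemma}[Carrier lemma]\label{lem:carrier}
A $(\beta,\gamma)$ carrier code exists over every sufficiently large finite field in each of the following cases:
\begin{itemize}
\item[1)] $r=1$ and $(\beta,\gamma)=(1,0)$;
\item[2)] $r\geq\ell$ and $(\beta,\gamma)=(r,r-\ell)$;
\item[3)] $r\geq2$ and, for some integer $\mu\geq\ell+1$, $\beta=(r-1)^{\mu-\ell-1}r^\ell$ and $\gamma$ is the coefficient of $t^{\mu-1}$ in
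\begin{equation}\label{eq:series}
\frac{1}{(1-(r-1)t)(1+t)^{r-1}}.
\end{equation}
\end{itemize}
\end{lemma}

The proof is in the Appendix. A carrier code is made secure by standard coset coding, as in \cite{CaiYeung}.

\begin{prop}\label{prop:secure}
Let $\ell_2=0$. If $(\beta,\gamma)$ carrier codes exist over arbitrarily large finite fields, then $(\Phi(\gamma/\beta),\bs)$ belongs to the tradeoff region for all message rates.
\end{prop}

\begin{IEEEproof}
Let $Q_1,\ldots,Q_\gamma$ be the polynomials of independent SRK codes, with arbitrary levels in $[\ell+1:d]$. Fix a set $\cE$ of $\ell$ nodes and let $L_{\cE}:=(L_i:i\in\cE)$. Let $\mathcal{J}_{\cE}\subseteq\F^{\ell r\beta}$ be the space of all contributions that $\gamma$ polynomials from $\cQ_d$ can make to $\sW_{\cE}$. By Lemma~\ref{lem:pm} and P1), the contribution of the SRK keys is uniform on $\mathcal{J}_{\cE}$, and this space has codimension
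\[
N_0:=\ell r\beta-T_{d,\ell,0}\,\gamma=N-r(\beta-\gamma).
\]
Thus $L_{\cE}$ has rank at most $N_0$ modulo $\mathcal{J}_{\cE}$.

Choose an $N_0$-dimensional subspace $\mathcal{K}\subseteq\F^N$ such that
\begin{equation}\label{eq:mask}
L_{\cE}(\mathcal{K})+\mathcal{J}_{\cE}=L_{\cE}(\F^N)+\mathcal{J}_{\cE}\qquad\text{for every }\cE .
\end{equation}
Each of these conditions, and the independence of $N_0$ vectors spanning $\mathcal{K}$, is ensured by the nonvanishing of a nonzero polynomial of degree at most $N_0$ in the entries of those vectors. So $\mathcal{K}$ exists over a large enough field. Let $v$ be the sum of an independent uniform key from $\mathcal{K}$ and $r(\beta-\gamma)$ symbols of $\sM_{\ell+1}$ placed in a complement of $\mathcal{K}$.

For every value of the messages, $\sW_{\cE}$ is uniform on the space \eqref{eq:mask}, which proves secrecy. Any $j\geq\ell+1$ nodes recover $v$ by P3), then their polynomials $Q_c(x_i,y)$ by P1), and then every SRK message of level at most $j$ by Lemma~\ref{lem:pm}. Node regeneration is P2).

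Put $x:=\gamma/\beta$. Per unit of bandwidth, this code uses $r$ units of storage and holds $r(1-x)$ units of $\sM_{\ell+1}$ in $v$. It also contains SRK codes of total bandwidth $x$, at levels of our choice. By concatenation and closure, we may use such codes with total bandwidth
\[
w:=\min\Big\{\bs,\ \frac{\bs-\bg}{1-x}\Big\}
\]
alongside ordinary SRK codes with total bandwidth $\bs-w$. The vectors $v$ then hold $r(1-x)w\leq\bar{B}_{\ell+1}$ units of $\sM_{\ell+1}$. By \eqref{eq:defs}, the rest of the messages require SRK codes of total bandwidth $\bs-(1-x)w=xw+(\bs-w)$, which is exactly what is available. The total storage is $rw+d(\bs-w)=\Phi(x)$.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:two}]
We first check that Lemma~\ref{lem:carrier} gives ratios $\gamma/\beta$ equal or converging to $\theta$. For $r=1$, use case 1). For $r=2$, the series \eqref{eq:series} is $1/(1-t^2)$, so case 3) with $\mu$ odd gives $\gamma/\beta=2^{-\ell}$. For $r\geq3$, case 2) gives $1-\ell/r$ whenever this is nonnegative. In case 3), as $\mu\to\infty$,
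\[
\frac{\gamma}{(r-1)^{\mu-1}}\to\Big(1+\frac1{r-1}\Big)^{-(r-1)},
\qquad\text{so}\qquad
\frac{\gamma}{\beta}\to\Big(1-\frac1r\Big)^{r-1+\ell}=\Big(1-\frac1r\Big)^{d-1}.
\]
Since the tradeoff region is closed, it contains $(\Phi(\theta),\bs)$ by Proposition~\ref{prop:secure}. Together with Proposition~\ref{prop:tight} and \eqref{eq:lower}, this shows that the least bandwidth is $\bs$ and proves \eqref{eq:main}.

For a single message, $\Phi$ is constant by \eqref{eq:gain}. So the MBR point of $\mathcal{R}_j$ is $T_{d,j,\ell}^{-1}(r,1)$ for $j=\ell+1$, and $T_{d,j,\ell}^{-1}(d,1)$ for $j\geq\ell+2$. A point of \eqref{eq:separate} has bandwidth $\bs$ only if every message of positive rate is coded at its own least bandwidth. The least storage of such a point is therefore $r(\bs-\bg)+d\bg=\Phi(0)$.
\end{IEEEproof}

\section{Concluding Remarks}\label{sec:con}

We have determined exactly when separate coding achieves the MBR point against an $(\ell_1,\ell_2)$ eavesdropper. Exposing one repair link into a compromised node forces the storage up to $d\bs$, which separate coding attains. When only stored data is exposed, $\sM_{\ell+1}$ can be carried by the codes of the other messages, and storage is saved whenever both are present.

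The value of $\bar{\alpha}^*$ is not determined here when $\ell_2=0$, $2\leq\ell\leq d-3$ and $\theta\bs<\bg<\bs$, and we do not claim that either side of \eqref{eq:main} is tight there. The smallest such case is $(d,\ell)=(5,2)$, where $\theta=1/3$ and $\rho=4/9$. By Proposition~\ref{prop:secure}, carrier codes with a larger ratio $\gamma/\beta$ would improve the upper bound directly.

\appendix[Proof of the Carrier Lemma]

{\em Case 1).} Here $N=d=\ell+1$. Encode $v$ with an $[n,d]$ Reed--Solomon code, and let each helper send its symbol.

\medskip
{\em Case 2).} Here $\gamma=d-2\ell$. Let $v$ be the coefficients of a column vector $P=(P_1,\ldots,P_d)$ of symmetric polynomials in $(x,y)$, of degree less than $\ell$ in each variable. Since $r^2=\ell^2+d\gamma$ and $T_{d,\ell+1,0}=(\ell+1)d-\binom{\ell+1}{2}$, the number of coefficients is $d\binom{\ell+1}{2}=N$, as required.

Choose matrices $G_1,\ldots,G_n\in\F^{\ell\times d}$ with two properties.
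\begin{itemize}
\item[G1)] For any set $\mathcal{B}$ of $d$ nodes, a vector $u(x)$ of $d$ polynomials of degree less than $\ell$ is determined by $(G_ju(x_j):j\in\mathcal{B})$.
\item[G2)] For $i\neq j$, the rows of $G_i$ and $G_j$ together with the first $\gamma$ unit vectors span $\F^d$.
\end{itemize}
Each instance asks that a determinant in the entries of the $G_i$ be nonzero, and each can be met individually. This is clear for G2). For G1), index $\mathcal{B}$ by $\mathbb{Z}_d$ and let the rows of the $h$th matrix be the unit vectors $h,\ldots,h+\ell-1$ modulo $d$. Every component of $u$ is then evaluated at $\ell$ distinct points. The product of all the determinants is thus a nonzero polynomial whose degree is bounded independently of $\F$. So suitable matrices exist over every large field.

Node $i$ stores the following polynomials in $y$:
\[
G_iP(x_i,y)\qquad\text{and}\qquad Q_c(x_i,y)+x_iP_c(x_i,y),\quad c\in[1:\gamma].
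\]
These have $\ell^2+d\gamma=r^2$ coefficients, and P1) holds.

To repair node $i$, helper $j$ evaluates its polynomials at $y=x_i$ and sends the resulting $\ell+\gamma=r$ symbols. By G1), the values $G_jP(x_j,x_i)$ determine $P(x,x_i)$. Subtracting $x_jP_c(x_j,x_i)$ then gives $Q_c(x_j,x_i)$ at $d$ points $x_j$, and hence $Q_c(x,x_i)$. As $P$ and $Q_c$ are symmetric, this proves P2).

Two nodes $i$ and $j$ know $G_iP(x_i,x_j)$ and $G_jP(x_i,x_j)$. Since $Q_c(x_i,x_j)=Q_c(x_j,x_i)$, they also know $(x_i-x_j)P_c(x_i,x_j)$ for $c\in[1:\gamma]$. By G2), they know $P(x_i,x_j)$. Among $\ell+1$ nodes, each node $i$ has $\ell$ partners, so interpolation gives $P(x_i,y)$. A second interpolation gives $P$, as in the product-matrix MSR code \cite{RSK}. This proves P3).

\medskip
{\em Case 3).} The MSR code $\mathcal{C}$ below is a dual presentation of the moulin construction \cite{Moulin}; see also \cite{Cascade}. The additional step is to identify its MBR subcodes and enlarge them. We prove all the properties that are needed.

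{\em The algebra.} Let $\mathfrak{A}=\bigoplus_m\mathfrak{A}_m$ be the graded algebra with generators $z_0,\ldots,z_{d-1}$ of degree one and relations
\[
z_a^2=0,\qquad z_az_b+z_bz_a=0\qquad(a\in[0:\ell],\ b\in[0:d-1]).
\]
It is the signed tensor product of the free algebra on the $r-1$ generators $z_{\ell+1},\ldots,z_{d-1}$ and the exterior algebra on $z_0,\ldots,z_\ell$. A basis consists of the products of a word in the former and an increasing monomial in the latter. Its Hilbert series is therefore $(1+t)^{\ell+1}/(1-(r-1)t)$. In particular,
\[
\dim\mathfrak{A}_\mu=r\beta\qquad\text{and}\qquad\dim\mathfrak{A}_{\mu+1}=(r-1)r\beta .
\]

Define linear maps $D_a$ by $D_az_b=\delta_{ab}$ and $D_a(hh')=(D_ah)h'+(-1)^{\deg h}hD_ah'$. They annihilate the relations, so they are well defined. The maps $D_a^2$ and $D_aD_b+D_bD_a$ are ordinary derivations that vanish on the generators, so they are zero. Put $\partial_i:=\sum_ax_i^aD_a$. Then $\partial_i^2=0$ and $\partial_i(z_0h)+z_0\partial_ih=h$, so the kernel of $\partial_i$ equals its image. The Hilbert series of this kernel is thus that of $\mathfrak{A}$ divided by $1+t$, which gives
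\begin{equation}\label{eq:rank}
\dim\partial_i(\mathfrak{A}_\mu)=\beta .
\end{equation}
In the same way, $D_a$ and left multiplication by $z_a$ both preserve $\bigcap_{b<a}\ker D_b$, and $D_a(z_ah)+z_aD_ah=h$. Intersecting with each successive kernel therefore divides the Hilbert series by $1+t$. It follows that $\bigcap_a\ker D_a$ has Hilbert series \eqref{eq:series}. Let $u_1,\ldots,u_\gamma$ be a basis of its part of degree $\mu-1$.

{\em The MSR code.} Consider polynomials $f(x)=\sum_{a=0}^{d-1}f_ax^a$ with coefficients in $\mathfrak{A}_\mu$, and let node $i$ store $f(x_i)$. Define
\[
R(f):=\sum_az_af_a\qquad\text{and}\qquad\mathcal{C}:=\ker R .
\]
Since $R$ maps onto $\mathfrak{A}_{\mu+1}$, we have $\dim\mathcal{C}=(d-r+1)r\beta=(\ell+1)r\beta$.

We claim that any $f\in\mathcal{C}$ vanishing at $\ell+1$ of the points $x_i$ is zero. Write $f(x)=p(x)\sum_{b=0}^{r-2}h_bx^b$, where $p=\sum_ap_ax^a\in\F[x]$ is monic of degree $\ell+1$. Then
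\[
0=R(f)=\sum_{b=0}^{r-2}z'_bh_b,\qquad\text{where}\quad z'_b:=\sum_ap_az_{a+b}.
\]
The substitution that fixes $z_0,\ldots,z_\ell$ and sends $z_{\ell+1+b}$ to $z'_b$ is unitriangular and preserves the relations, so it defines an automorphism of $\mathfrak{A}$. The basis above shows that $\sum_bz_{\ell+1+b}h'_b=0$ only if every $h'_b$ is zero. Applying the inverse automorphism, we conclude that every $h_b$ is zero. This proves the claim.

{\em The carrier code.} Given $Q=(Q_1,\ldots,Q_\gamma)\in\cQ_d^\gamma$ with $Q_c=\sum_{a,b}q_{c,ab}x^ay^b$, put
\[
f^Q(x):=\sum_{c,a,b}q_{c,ab}\,x^a\,z_bu_c .
\]
Then $f^Q(x_i)=J(Q_1(x_i,y),\ldots,Q_\gamma(x_i,y))$, where $J$ sends $y^b$ in position $c$ to $z_bu_c$. Since $D_a(z_bu_c)=\delta_{ab}u_c$, the elements $z_bu_c$ are linearly independent. So both $J$ and $Q\mapsto f^Q$ are injective. Furthermore,
\[
R(f^Q)=\sum_c\Big(\sum_{a,b}q_{c,ab}z_az_b\Big)u_c .
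\]
By the symmetry of the coefficients, every $D_a$ annihilates the inner sums. Hence
\begin{equation}\label{eq:const}
\partial_iR(f^Q)=0\qquad\text{for all $i$ and all }Q\in\cQ_d^\gamma .
\end{equation}
If $Q\in\cQ_{\ell+1}^\gamma$, the inner sums themselves vanish by the relations. These $f^Q$ thus form a subspace $\mathcal{C}_0\subseteq\mathcal{C}$ of dimension $T_{d,\ell+1,0}\gamma$. Let $v$ range over a complement of $\mathcal{C}_0$ in $\mathcal{C}$, which has dimension $N$, and use the polynomial $f:=v+f^Q$. Then P1) holds.

By \eqref{eq:const} and $R(v)=0$, we have $\partial_iR(f)=0$. Expanding this identity gives
\[
f(x_i)=\sum_az_a\,\partial_if_a .
\]
To repair node $i$, helper $j$ sends $\partial_if(x_j)$, which takes $\beta$ symbols by \eqref{eq:rank}. Interpolation from $d$ helpers gives every $\partial_if_a$, and hence $f(x_i)$. This proves P2).

Finally, suppose that $v+f^Q$ vanishes at $\ell+1$ of the points $x_i$. By Lemma~\ref{lem:pm}, there is $Q'\in\cQ_{\ell+1}^\gamma$ such that $f^{Q'}$ agrees with $f^Q$ at these points. Then $v+f^{Q'}$ lies in $\mathcal{C}$ and vanishes there, so it is zero by the claim. Hence $v\in\mathcal{C}_0$, which forces $v=0$. By linearity, P3) follows, and the carrier lemma is proved.

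\end{document}
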